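# An Exact Heteroskedasticity-Robust Test for Subvector Inference with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized test on a subvector of regression coefficients that is exact under heteroskedasticity of unknown form. If the outcome is bounded and the errors are independent with mean zero, its null rejection probability equals the nominal level, for every sample size and design. The errors need not be exchangeable or symmetric. Exactness has no first-order cost: the test is asymptotically equivalent to the Wald test that uses the true error variances. This holds even when the controls are continuous and their number is any fixed fraction, below one, of the sample size. The main conditions are that no observation has a large weight in the OLS estimator, and that the design remains well conditioned when any two observations are deleted. We show that "two" cannot be replaced by "one".

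**Keywords:** Linear regressions, exact tests, heteroskedasticity, many controls, volume sampling, Stein's method.

## 1 Introduction

Tests on $\beta$ in the regression
$$y=X\beta+Z\gamma+u \tag{1.1}$$
usually come with one of two guarantees. Robust Wald tests (White, 1980) allow the law of each error to depend freely on the regressors, but their level is only approximately right. Randomization tests have exactly the right level, but they need the errors to be exchangeable or symmetric.

D'Haultfœuille and Tuvaandorj (2024), building on DiCiccio and Romano (2017), obtain both guarantees from one procedure. Their stratified randomization (SR) test permutes units that share the same value of $Z$. It is exact if $X$ and $u$ are conditionally independent. It is asymptotically valid under heteroskedasticity if the number of strata $S$ is negligible relative to the sample size $n$. They leave three problems open: replacing $S/n\to0$ by $n-S\to\infty$, giving finite sample guarantees without independence, and handling general designs. Pouliot (2024) allows for continuous controls, but there too exactness is lost under heteroskedasticity.

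This paper shows that for bounded outcomes, such as binary variables, shares or test scores, exactness need not be lost at all. We construct a test whose null rejection probability is exactly $\alpha$ whenever the errors are independent across units and have mean zero given the regressors. Each unit may have its own error distribution. For unbounded outcomes, the size distortion is bounded by an explicit tail expectation.

The test also agrees, with probability tending to one, with the infeasible Wald test based on the true variance of the OLS estimator. The number $p$ of controls may grow with $n$. Stratified designs are covered as soon as $n-S\to\infty$, and Gaussian designs as soon as $\limsup p/n<1$. For instance, a linear probability model with $0.9n$ continuous controls admits a test of exact size with no asymptotic loss of power.

The construction starts from an extreme form of sample splitting. We fit the model exactly on as many units as there are coefficients, and multiply the resulting estimation error by a function of the other units. This product has mean zero, so adding it to $\alpha$ gives an exact test, provided that the sum lies in $[0,1]$. That proviso is the main technical challenge. The product can be of order $n^{1/2}$ or more, and the constraint must hold for every sample, however unlikely. We show that averaging over splits, with squared determinants as weights, produces the required cancellation uniformly in the data. The average is a Stein operator, in which the leave-one-out variance estimator of Kline, Saggio and Sølvsten (2020) appears. Solving Stein's equation then reproduces the Wald test.

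Finally, we give two impossibility results. In one design, all leverages are close to $1/2$ and yet no exact test matches the Wald test. And with Gaussian controls, exact tests lose their local power when $n-p=o(\sqrt{n/\log n})$, in contrast with stratified designs.

**Related literature.** Under exchangeable errors, the test of Lei and Bickel (2021) is exact and requires $p$ to be at most about $\alpha n$. The tests of Wen, Wang and Wang (2025) and Guan (2024) control size, at $\alpha$ and $2\alpha$ respectively, and are informative in generic designs when $p<n/2$; see also Li, Zhou and Zhang (2026). Halkiewicz (2026) obtains exact tests under symmetric errors.

Without such invariance, existing finite sample results for regressions are inequalities. Gossner and Schlag (2013) work in our model and give conservative tests. Derumigny, Girard and Guyonvarch (2025), in the spirit of Romano and Wolf (2000), give valid intervals that become exact in the limit, with a fixed number of regressors. Robust inference with many controls is studied by Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020) and Jochmans (2022), whose guarantees are asymptotic. We know of no earlier test that has exact size under unrestricted heteroskedasticity and keeps the power of these procedures.

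Several ingredients are borrowed. Hoeffding (1977) showed that unbiased estimators of zero under moment restrictions have a leave-one-out form. The preprint *Leave-One-Out Testing by Betting* (2027) characterizes symmetric exact tests of a bounded mean in this way, and we claim no novelty for the case without controls. Wijsman (1958) built similar tests from differential operators, and McCormack (2025) studies tests through their power polynomials. That OLS is a weighted average of exact fits goes back to Jacobi; see Wu (1986) and Dereziński and Warmuth (2018). We also use determinantal measures (Lyons, 2003), survey estimators based on them (Loonis and Mary, 2019), the equation of Stein (1972), and Gaussian deconvolution (Stefanski, 1989). The new step is the uniform cancellation in Lemma 3.3 and Theorem 3.2.

**Organization of the paper.** Section 2 defines the test and Section 3 states its properties. Section 4 applies them to three classes of designs, and Section 5 concludes. Proofs are in the appendix.

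## 2 The set-up and definition of the test

### 2.1 Construction of the test

In (1.1), $X$ is $n\times k$ and $Z$ is $n\times p$, with $p\ge0$. We condition on $W=[X,Z]$ throughout and assume that it has rank $m=k+p<n$. The hypothesis is $H_0:\beta=\beta_0$, the level is $\alpha\in(0,1)$, and $q$ is the $1-\alpha$ quantile of $\chi^2_k$. We fix a bound $B\ge1$. Before computing the test, any outcome outside $[-B,B]$ is moved to the nearest endpoint.

Let $M=I_n-W(W'W)^{-1}W'$ and $\hat u=My$. Let $\tilde X$ be the residual of $X$ on $Z$, and let $a_i'$ be the $i$th row of $A=\tilde X(\tilde X'\tilde X)^{-1/2}$. Then $A'A=I_k$ and $MA=0$. With $\hat\beta$ the OLS estimator and $T_0=(\tilde X'\tilde X)^{1/2}\beta_0$, put
$$T=(\tilde X'\tilde X)^{1/2}(\hat\beta-\beta_0)=A'y-T_0 .$$
Define
$$\pi_i=\pi_{ii}=M_{ii},\qquad \pi_{ij}=M_{ii}M_{jj}-M_{ij}^2\quad(i\ne j).$$
Deleting units $i$ and $j$ multiplies $\det(W'W)$ by $\pi_{ij}$. The design enters our conditions only through
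$$\underline\pi=\min_{i,j}\pi_{ij},\qquad w=\max_i|a_i|,\qquad \rho=B^5n^{3/2}w^4 .$$
Suppose for now that $\underline\pi>0$. The leave-one-out variance estimator and its Wald statistic are
$$\hat V=\sum_i a_ia_i'\,y_i\hat u_i/\pi_i,\qquad \mathcal W=T'\hat V^{-1}T .$$

**A random split.** Draw a set $I$ of $m$ units with probability $\det(W_I)^2/\det(W'W)$, where $W_I$ collects the rows in $I$. This is known as volume sampling. Let $J$ be the complement of $I$, and let $\mathrm E_*$ denote expectation over the split, with the data held fixed. The probability that $J$ contains $i$ and $j$ is $\pi_{ij}$.

From the units in $I$, we compute the first $k$ coordinates $\hat\beta_I$ of $W_I^{-1}y_I$ and set
$$T_I=(\tilde X'\tilde X)^{1/2}(\hat\beta_I-\beta_0).$$
From the units in $J$, with $x_j=a_jy_j/\pi_j$, we compute
$$\hat T_J=\sum_{j\in J}x_j-T_0,\quad 
\hat V_J=\sum_{i,j\in J}\frac{M_{ij}y_iy_j}{\pi_i\pi_{ij}}a_ia_i',\quad 
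\Sigma_J=\sum_{i,j\in J}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}}x_ix_j' .$$
These are Horvitz–Thompson estimators. Their means over the split are $T$, $\hat V$ and
$$\Sigma=\sum_{i,j}(\pi_{ij}-\pi_i\pi_j)x_ix_j'=\sum_i\pi_ix_ix_i'-\sum_{i,j}M_{ij}^2x_ix_j' , \tag{2.1}$$
which is the variance of $\hat T_J$ over the split. Write $\vartheta=(\hat V,\Sigma)$ and $\vartheta_J=(\hat V_J,\Sigma_J)$.

**A weight function.** Fix $\eta\in(0,1)$ and let $\eta_0=\eta\min(\alpha,1-\alpha)/4$. We make three choices that depend only on $(k,\alpha,\eta)$.

First, $H:[0,\infty)\to[0,1]$ is smooth, equals $1(t>q)$ when $|t-q|\ge\eta$, and satisfies $\mathrm E[H(\chi^2_k)]=\alpha$. A suitable translate of a smooth step of width $\eta$ will do.

Second, $\omega(v,\sigma)\in[0,1]$ is a smooth function of two symmetric $k\times k$ matrices. It has compact support inside $\{v\succ0\}$. It equals one when $v\succeq\eta I_k$ and $|(v,\sigma)|\le1/\eta$.

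Third, $F_v:\mathbb R^k\to\mathbb R^k$ approximately solves Stein's equation. With $\mathcal A_vF(s)=s'F(s)-\operatorname{tr}(v\nabla F(s))$, we require
$$\sup_s\left|\mathcal A_vF_v(s)-\{H(s'v^{-1}s)-\alpha\}\right|\le\eta_0\quad\text{on the support of }\omega. \tag{2.2}$$
Lemma B.3 gives an explicit solution for which the series
$$G_{(v,\sigma)}=\omega(v,\sigma)\sum_{j\ge0}\frac{(-\partial'\sigma\partial/2)^j}{j!}F_v=\omega(v,\sigma)\,e^{-\partial'\sigma\partial/2}F_v$$
converges. Here $\partial$ is the vector of partial derivatives in $s$. The exponential undoes a convolution with $\mathcal N(0,\sigma)$. Products with $\omega$ are read as zero outside its support.

**The test.** Define
$$\phi^\eta=\alpha+(1-\eta)\,\mathrm E_*\!\left[T_I'\,G_{\vartheta_J}(\hat T_J)\right]. \tag{2.3}$$
Theorem 3.2 provides a constant $\rho_0(\eta)>0$ such that $\phi^\eta\in[0,1]$ whenever $\underline\pi\ge\eta$ and $\rho\le\rho_0(\eta)$. Call such an $\eta$ admissible. Let $\eta_n$ be the smallest admissible value in $\{1/2,1/3,\dots,1/n\}$; it does not depend on $y$. Our test rejects with probability $\phi_\alpha=\phi^{\eta_n}$. If no value is admissible, we set $\phi_\alpha=\alpha$.

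Randomization cannot be avoided, because the null hypothesis contains the degenerate law $u=0$.

### 2.2 Approximate test

A split can be drawn in polynomial time (Dereziński and Warmuth, 2018). One may therefore replace $\mathrm E_*$ in (2.3) by an average over $\ell$ independent splits, and clip the result $\hat\phi$ to $[0,1]$. By Theorem 3.2, this changes the rejection probability by at most
$$\mathrm E_*(|\hat\phi-\phi^\eta|-2\eta_0)_+\le \operatorname{Var}_*(\hat\phi)/(8\eta_0).$$
By Lemma 3.3 and (A.6), this is at most $KB^2n/\ell$, where $K$ depends only on $(k,\alpha,\eta)$.

### 2.3 Confidence regions

Draw one uniform variable $\xi$ on $[0,1]$, independent of the data. Let $\mathcal C$ be the set of $\beta_0$ at which $\phi_\alpha\le\xi$. Whenever the test is exact, $\mathcal C$ has coverage exactly $1-\alpha$. Corollary 3.4 shows that it is asymptotically the Wald ellipsoid.

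## 3 Statistical properties of the test

### 3.1 Finite sample validity under heteroskedasticity

**Assumption 1** (Finite sample validity). Conditional on $W$, the errors $u_1,\dots,u_n$ are independent and have mean zero.

**Theorem 3.1** (Finite sample validity). *Suppose that (1.1), Assumption 1 and $H_0$ hold.*

1. *If $|y_i|\le B$ almost surely for all $i$, then $\mathrm E[\phi_\alpha]=\alpha$.*
2. *If $|\mathrm E[y_i]|\le B/2$ for all $i$, then $|\mathrm E[\phi_\alpha]-\alpha|\le\frac2B\sum_i\mathrm E[(|y_i|-B)_+]$.*

The reason for Point 1 is simple. For each split, $T_I$ has mean zero and depends only on the units in $I$, while its multiplier depends only on the units in $J$.

Some restriction on the tails is necessary. A vanishing mass placed far enough away changes a mean by any amount. A test that is exact for all mean-zero errors therefore has power $\alpha$ against every alternative (Bahadur and Savage, 1956).

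### 3.2 Asymptotic equivalence with the oracle Wald test

The next theorem shows that (2.3) is a probability, and that it is close to the Wald test. It is deterministic and does not use model (1.1).

**Theorem 3.2** (Uniform approximation). *For each $\eta\in(0,1)$ there is $\rho_0(\eta)>0$, depending only on $(k,\alpha,\eta)$, with the following property. If $\underline\pi\ge\eta$ and $\rho\le\rho_0(\eta)$, then for all $y\in[-B,B]^n$ and all $\beta_0$,*
$$\left|\phi^\eta-\alpha-(1-\eta)\,\omega(\vartheta)\{H(\mathcal W)-\alpha\}\right|\le2\eta_0 .$$
*In particular, $2\eta_0\le\phi^\eta\le1-2\eta_0$.*

The constant does not depend on the number of controls. To see where the result comes from, write
$$D=T_I-T,\qquad U=\hat T_J-T,\qquad \Delta=\vartheta_J-\vartheta .$$
All three have mean zero over the split, but $D$ is very noisy. The following lemma shows that $D$ nevertheless acts on smooth functions of $U$ as if $(D,U)$ were Gaussian with cross-covariance $-\hat V$.

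**Lemma 3.3** (Cancellation under volume sampling). *Let $c,R>0$. There is $K$, depending only on $(k,c,R)$, such that the following hold whenever $\underline\pi\ge c$ and $y\in[-B,B]^n$.*

1. *$\mathrm E_*|D|^2\le kB^2n$, $\ \mathrm E_*|U|^2\le KB^2$ and $(\mathrm E_*|\Delta|^4)^{1/2}\le KB^4nw^4$.*
2. *If also $|\vartheta|\le R$ and $\rho\le1/K$, then for all $z\in\mathbb C^k$ with $|z|\le R$ and each coordinate $\Delta_b$ of $\Delta$,*
$$\left|\mathrm E_*[e^{z'U}]-e^{z'\Sigma z/2}\right|\le K\rho, \tag{3.1}$$
$$\left|\mathrm E_*[De^{z'U}]+\hat Vz\,e^{z'\Sigma z/2}\right|\le K\rho, \tag{3.2}$$
$$\left|\mathrm E_*[\Delta_be^{z'U}]\right|+\left|\mathrm E_*[D\Delta_be^{z'U}]\right|\le K\rho. \tag{3.3}$$

Given the lemma, Gaussian integration by parts turns the average in (2.3) into $\omega(\vartheta)\mathcal A_{\hat V}F_{\hat V}(T)$, and (2.2) applies.

We now let $n\to\infty$ with $k$ and $\alpha$ fixed. Everything else, including $p$, $B$, $\beta$, $\beta_0$ and the error laws, may vary with $n$. Let $V=\sum_ia_ia_i'\operatorname{Var}(u_i)$. The oracle Wald test is $\phi^*=1(T'V^{-1}T>q)$.

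**Assumption 2** (Large sample power).

- (a) $\liminf\underline\pi>0$.
- (b) $\rho\to0$.
- (c) $\sup_{n,i}\mathrm E[y_i^4]<\infty$ and $\sum_iP(|y_i|>B)\to0$.
- (d) $\liminf\lambda_{\min}(V)>0$.

Condition (a) is the leave-two-out condition. For outcomes bounded by a fixed $B$, Condition (c) is automatic and Condition (b) reads $w=o(n^{-3/8})$. Balanced weights give $w\asymp n^{-1/2}$. Condition (d) holds if the error variances are bounded away from zero.

**Corollary 3.4.** *Suppose that (1.1) and Assumptions 1 and 2 hold. Then $\eta_n\to0$ and:*

1. *$\mathrm E|\phi_\alpha-\phi^*|\to0$.*
2. *If $|V^{-1/2}(\tilde X'\tilde X)^{1/2}(\beta-\beta_0)|^2\to\delta\in[0,\infty]$, then $\mathrm E[\phi_\alpha]\to P(\chi^2_k(\delta)>q)$. Here $\chi^2_k(\delta)$ is noncentral chi-squared, and the limit is one if $\delta=\infty$.*
3. *With probability tending to one, $\{\beta_0:\mathcal W\le q-\eta_n\}\subset\mathcal C\subset\{\beta_0:\mathcal W<q+\eta_n\}$.*

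Together, Theorem 3.1 and Corollary 3.4 give the result announced in the introduction. Point 1 also shows that the randomization vanishes asymptotically.

### 3.3 Necessity of conditions on the design

Consistency of $\hat V$ does not require the $\pi_{ij}$ to be bounded away from zero; a lower bound on the $\pi_i$ is enough. One may ask whether the stronger Assumption 2(a) is an artifact of our construction. It is not.

In the next theorem, $k=1$, $\beta_0=0$, $B=1$, and the outcomes are independent with values in $\{-1,1\}$. A test is called exact if it has mean $\alpha$ under every null law of this kind.

**Theorem 3.5** (Limits of exact tests).

1. *There is a sequence of designs with $\min_i\pi_i\to1/2$ and $n^{1/2}w\to1$ with the following property. For any exact tests $\phi_n$, there are laws satisfying (1.1) and Assumptions 1 and 2(b)–(d) under which $\mathrm E[\phi_n]-\mathrm E[\phi^*]$ does not tend to zero.*
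2. *Suppose that any $p$ rows of $Z$ are linearly independent. If $\phi$ is exact and $\mathrm E[y]=tA$ with $|t|\le1/w$, then $|\mathrm E[\phi]-\alpha|\le(n-p)\,w\,|t|$.*

In Point 2, $\mathrm E[T]=t$ and $V\le1$. Thus, if $(n-p)w\to0$, every exact test is asymptotically powerless against alternatives at which the oracle test has nontrivial power.

## 4 Applications

### 4.1 Designs with leverage below one half

Let $h_i=1-\pi_i$ be the leverages. Since $I_n-M$ is positive semidefinite, $M_{ij}^2\le h_ih_j$ for $i\ne j$. Hence $\pi_{ij}\ge1-h_i-h_j$. Assumption 2(a) therefore holds whenever $\limsup\max_ih_i<1/2$, the leverage condition of Cattaneo, Jansson and Newey (2018).

### 4.2 Stratified designs

Let $Z$ consist of $S$ stratum indicators, and let the outcomes be bounded. Discard the strata of size one. Replace each stratum of size two by the difference of its two rows divided by $\sqrt2$, and drop its indicator. This preserves Assumption 1, $\hat\beta$ and $\tilde X'\tilde X$, and multiplies the bound on the outcomes by at most $\sqrt2$.

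The new sample has between $n-S$ and $3(n-S)/2$ units, and its leverages are at most $1/3+w^2$. Suppose that $X$ is bounded, and that $\lambda_{\min}(\tilde X'\tilde X)/(n-S)$ and the error variances are bounded away from zero. Then $w=O((n-S)^{-1/2})$, so Assumption 2 holds as soon as $n-S\to\infty$. This is the rate condition that D'Haultfœuille and Tuvaandorj (2024) conjectured for their own test.

For $k=1$, each $\hat\beta_I$ is the slope between two units of one stratum. Exact fits thus extend to general designs the within-stratum comparisons on which the SR test rests.

### 4.3 Continuous controls

Let the rows of $W$ be i.i.d. centered Gaussian with a nonsingular covariance matrix. By rotation invariance, each column of $A$ is uniform on the sphere, so $w=O(\sqrt{\log n/n})$ almost surely. For a fixed unit vector $v$, $v'Mv$ follows the $\mathrm{Beta}((n-m)/2,m/2)$ law, which concentrates exponentially fast. A union bound over the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ shows that all entries of $M-(1-m/n)I_n$ tend to zero uniformly, almost surely.

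Assumptions 2(a) and (b) therefore hold if $\limsup p/n<1$, even with $B=n^{1/11}$. With this choice, outcomes with uniformly exponential tails give a size distortion of $O(\exp(-cn^{1/11}))$ for some $c>0$. At the other extreme, the bound in Point 2 of Theorem 3.5 tends to zero for fixed $t$ if $n-p=o(\sqrt{n/\log n})$.

## 5 Conclusion

With bounded outcomes, a test on regression coefficients can have exact size under arbitrary heteroskedasticity and still match the oracle Wald test, even with proportionally many continuous controls. A leave-two-out condition suffices for this, and a leave-one-out condition does not.

The result has limitations. It assumes a correctly specified conditional mean, and its exactness needs a bound on the outcome, which the SR test does not. The constants are not optimized, $\eta_n$ may tend to zero very slowly, and we have not studied performance at moderate sample sizes. Two questions remain open: whether $w=o(n^{-3/8})$ can be relaxed to $w\to0$, and where, between $n-p\approx n^{1/2}$ and $n-p\asymp n$, exactness starts to cost power in Gaussian designs.

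## A Proofs

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A prime denotes transposition without conjugation. The entrywise product $C_1\odot C_2$ is a submatrix of $C_1\otimes C_2$, so $\|C_1\odot C_2\|\le\|C_1\|\|C_2\|$. The constant $K$ may change from line to line. Like the constants in $O(\cdot)$, it depends only on the parameters allowed in the statement being proved.

Since $nw^2\ge\sum_i|a_i|^2=k\ge1$ and $B\ge1$,
$$B^3w\le B^3n^{1/2}w^2\le B^4nw^3\le\rho. \tag{A.1}$$

Let $r=n-m$, and let $Q$ be an $n\times r$ matrix with $Q'Q=I_r$ and $QQ'=M$. The matrix $[W(W'W)^{-1/2},Q]$ is orthogonal, so its complementary minors agree up to sign. Hence the split $(I,J)$ has probability $\det(Q_J)^2$.

### A.2 Theorem 3.1

We may assume that some $\eta$ is admissible. For Point 1, fix a split with positive probability. Then $\mathrm E[W_I^{-1}y_I]=(\beta_0',\gamma')'$, so $\mathrm E[T_I]=0$. The bounded vector $G_{\vartheta_J}(\hat T_J)$ is a function of $y_J$, which is independent of $y_I$. Each term of the finite average in (2.3) thus has mean zero.

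For Point 2, let $\bar y_i$ be the clipped outcome and $d_i=\mathrm E[y_i-\bar y_i]$, so that $|d_i|\le\mathrm E(|y_i|-B)_+$. Independently across units, replace $\bar y_i$ by $B\operatorname{sgn}(d_i)$ with probability
$$\frac{|d_i|}{B-\operatorname{sgn}(d_i)\mathrm E[y_i]+|d_i|}\le\frac{2|d_i|}B .$$
The new outcomes are independent, bounded by $B$, and have means $\mathrm E[y_i]$. Point 1 applies to them. They differ from $\bar y$ with probability at most $2\sum_i|d_i|/B$, and $\phi_\alpha\in[0,1]$ by Theorem 3.2. $\square$

### A.3 Lemma 3.3

Fix $l\le k$. Let $a$ be the $l$th column of $A$, so that $|a|=1$ and $a'Q=0$.

**Step 1: A determinant identity.** The residual $e=y-WW_I^{-1}y_I$ vanishes on $I$ and satisfies $Q'e=Q'y$. Hence $e_J=(Q_J')^{-1}Q'y$. Since $A'W=[(\tilde X'\tilde X)^{1/2},0]$, we have $D=-A'e$, and so $D_l=-y'QQ_J^{-1}a_J$.

For real $\epsilon$, put $Q_\epsilon=Q-\epsilon\,ay'Q$. Whenever $Q_J$ is invertible,
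$$\det(Q_{\epsilon,J})=\det(Q_J)(1+\epsilon D_l).$$
The Cauchy–Binet formula then gives, for every complex $\Lambda=\operatorname{diag}(\lambda_j)$,
$$\mathrm E_*\Big[(1+\epsilon D_l)\prod_{j\in J}\lambda_j\Big]=\det(Q_\epsilon'\Lambda Q). \tag{A.2}$$
Splits with singular $Q_J$ contribute zero to both sides.

Suppose that $Q_\epsilon'\Lambda Q$ is invertible, and let $P_\epsilon=\Lambda Q(Q_\epsilon'\Lambda Q)^{-1}Q_\epsilon'$. Replacing each $\lambda_j$ by $(1+s_j)\lambda_j$ multiplies the right side of (A.2) by $\det(I_n+\operatorname{diag}(s)P_\epsilon)$. Compare the coefficients of $s_i$ and of $s_is_j$ on the two sides. For any symmetric $N$ and $f(J)=\sum_{i,j\in J}N_{ij}$, we get
$$\mathrm E_*\Big[(1+\epsilon D_l)f(J)\prod_{j\in J}\lambda_j\Big]=\det(Q_\epsilon'\Lambda Q)\,\Psi(P_\epsilon), \tag{A.3}$$
where
$$\Psi(P)=\sum_iN_{ii}P_{ii}+\sum_{i,j}N_{ij}(P_{ii}P_{jj}-P_{ij}P_{ji}).$$
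Taking $\epsilon=0$ and $\Lambda=I_n$ gives $\mathrm E_*f(J)=\Psi(M)$. This confirms that the inclusion probabilities are the $\pi_{ij}$.

**Step 2: The quadratic forms.** The matrix with entries $\pi_{ij}-\pi_i\pi_j$ has absolute row sums at most 2, because $\sum_jM_{ij}^2=\pi_i\le1$. From the definition of $\hat V$ and (2.1), each coordinate of $\vartheta$ is therefore of the form $y'Cy$, with $C$ symmetric and $\|C\|\le Kw^2$.

The matching coordinate of $\vartheta_J$ is $f(J)$ with $N_{ij}=C_{ij}y_iy_j/\pi_{ij}$. Write
$$\frac1{\pi_{ij}}=\frac1{\pi_i\pi_j}+\frac{\pi_i\pi_j-\pi_{ij}}{\pi_i\pi_j\pi_{ij}} .$$
The first term rescales the rows and columns of $C$ by bounded factors. The second has absolute row and column sums at most $2/c^3$, while $|C_{ij}|\le\|C\|$. Hence
$$\|N\|\le KB^2w^2. \tag{A.4}$$

**Step 3: Proof of Point 1.** With $\Lambda=I_n$, (A.2) gives $\mathrm E_*D_l=0$. By Cauchy–Binet again,
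$$1+\epsilon^2\mathrm E_*D_l^2\le\sum_J\det(Q_{\epsilon,J})^2=\det(Q_\epsilon'Q_\epsilon)=1+\epsilon^2|Q'y|^2 .$$
Thus $\mathrm E_*D_l^2\le B^2n$. Next, $M\odot M$ is positive semidefinite, so (2.1) gives $\mathrm E_*|U|^2\le\sum_i\pi_i|x_i|^2\le kB^2/c$.

For $\Delta_b=f(J)-\mathrm E_*f(J)$ and $i\in J$, let $\delta_i=f(J)-f(J\setminus\{i\})=2\sum_{j\in J}N_{ij}-N_{ii}$. Then $\sum_{i\in J}\delta_i^2\le\zeta$, where $\zeta=9n\|N\|^2$. Lemma B.1, applied to $\Delta_b$ and then to $\Delta_b^2$, yields
$$\mathrm E_*\Delta_b^2\le\zeta,\qquad \operatorname{Var}_*(\Delta_b^2)\le\mathrm E_*\sum_{i\in J}\delta_i^2(2\Delta_b-\delta_i)^2\le8\zeta^2+2\zeta^2 .$$
So $\mathrm E_*\Delta_b^4\le11\zeta^2$, and (A.4) completes the proof of Point 1.

**Step 4: Proof of (3.1) and (3.2).** Take $\lambda_j=e^{z'x_j}$, so that $\prod_{j\in J}\lambda_j=e^{z'A'y}e^{z'U}$. Let $\Xi=\Lambda-I_n$ and $\Xi_1=\operatorname{diag}(z'x_j)$. We have $|z'x_j|\le KB|a_j|$. By (A.1), for $\rho$ small enough,
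$$\|\Xi\|\le KBw\le\tfrac12,\quad\|\Xi\|_F\le KB,\quad\|\Xi-\Xi_1\|\le KB^2w^2,\quad\|\Xi-\Xi_1\|_F\le KB^2w .$$
We expand the logarithm of $\det(I_r+Q'\Xi Q)$, using $|\operatorname{tr}(Y^j)|\le\|Y\|_F^2\|Y\|^{j-2}$ for $j\ge3$:
$$\begin{aligned}\log\det(Q'\Lambda Q)&=\operatorname{tr}(M\Xi)-\tfrac12\operatorname{tr}(M\Xi M\Xi)+O(B^3w)\\
&=\sum_j\pi_j\{z'x_j+\tfrac12(z'x_j)^2\}-\tfrac12\sum_{i,j}M_{ij}^2(z'x_i)(z'x_j)+O(B^3w)\\
&=z'A'y+\tfrac12z'\Sigma z+O(\rho).\end{aligned}$$
Since $z'\Sigma z$ is bounded, (A.2) with $\epsilon=0$ gives (3.1).

Let $\Gamma=Q(Q'\Lambda Q)^{-1}Q'$, so that $P_0=\Lambda\Gamma$. Then $\|\Gamma\|\le2$, $\|\Gamma-M\|\le2\|\Xi\|$ and $\|\Gamma-M\|_F\le2\|\Xi\|_F$. The matrix $Q_\epsilon'\Lambda Q$ is a rank-one perturbation of $Q'\Lambda Q$, so
$$\det(Q_\epsilon'\Lambda Q)=\det(Q'\Lambda Q)(1+\epsilon d),\qquad d=-a'\Lambda\Gamma y=-a'\Xi\Gamma y .$$
The last equality uses $a'Q=0$, and this is where the large terms cancel. As $|y|\le Bn^{1/2}$,
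$$d=-a'\Xi_1My+O(B^3n^{1/2}w^2)=-(\hat Vz)_l+O(\rho).$$
By (A.2), $\mathrm E_*[D_le^{z'U}]=d\,\mathrm E_*[e^{z'U}]$. This proves (3.2). Note also that $d$ and $\mathrm E_*[e^{z'U}]$ are bounded.

**Step 5: Proof of (3.3).** By (A.2) and (A.3), for $\epsilon$ near zero,
$$\mathrm E_*[(1+\epsilon D_l)\Delta_be^{z'U}]=\mathrm E_*[e^{z'U}]\,(1+\epsilon d)\,\{\Psi(P_\epsilon)-\Psi(M)\}. \tag{A.5}$$
It suffices to show that the last factor and its derivative at $\epsilon=0$ are $O(\rho)$.

We have $\|P_0\|\le3$, so $\|P_0\|_F\le3n^{1/2}$. Also $\|P_0-M\|_F\le4\|\Xi\|_F\le KB$. We apply the Cauchy–Schwarz inequality to each of the three terms of $\Psi$, using $|N_{ij}|\le\|N\|$ for the first and third. This gives
$$|\Psi(P_0)-\Psi(M)|\le K\|N\|n^{1/2}\|P_0-M\|_F\le KB^3n^{1/2}w^2 .$$

The derivative of $P_\epsilon$ at zero is the rank-one matrix $-gh'$, where
$$g=P_0y,\qquad h'=a'(I_n-P_0)=a'-a'\Xi\Gamma .$$
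Here $|g|\le3Bn^{1/2}$, $|h|\le2$ and $\max_i|h_i|\le w+2\|\Xi\|\le KBw$. The derivative of $\Psi(P_\epsilon)$ at zero is
$$-\sum_iN_{ii}g_ih_i-2\sum_{i,j}N_{ij}g_ih_i(P_0)_{jj}+2g'(N\odot P_0')h .$$
The first two terms are bounded in modulus by $K\|N\|n^{1/2}|g|\max_i|h_i|\le KB^4nw^3$. The third is bounded by $2|g||h|\|N\|\|P_0\|\le KB^3n^{1/2}w^2$. By (A.1), all these bounds are $O(\rho)$. $\square$

### A.4 Theorem 3.2

Let $L$ and the space $\mathcal E_L$ be as in Lemmas B.2 and B.3. Choose $R\ge2Lk^{1/2}$ so that the ball of radius $R$ contains the support of $\omega$. We use Lemma 3.3 with this $R$ and $c=\eta$, and take $\rho$ small enough for its second point.

**Step 1: Expansion in $\vartheta_J$.** By Lemma B.3 and Taylor's formula in $\mathcal E_L$,
$$G_{\vartheta_J}=G_\vartheta+\sum_b\Delta_bG_\vartheta^b+\mathcal R_J,\qquad\|\mathcal R_J\|_L\le K|\Delta|^2,$$
where $G^b_\vartheta$ is the derivative in the $b$th coordinate of $\vartheta$. The norms of $G_\vartheta$ and $G_\vartheta^b$ are at most $K$. Since $T_I=\hat T_J-U+D$, every $F\in\mathcal E_L$ satisfies
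$$|T_I'F(\hat T_J)|\le(1+|U|+|D|)\,\|F\|_L. \tag{A.6}$$
By the Cauchy–Schwarz inequality and Point 1 of Lemma 3.3,
$$\mathrm E_*|T_I'\mathcal R_J(\hat T_J)|\le KBn^{1/2}\cdot B^4nw^4=K\rho .$$

**Step 2: The main terms.** We show that
$$\left|\mathrm E_*[T_I'G_{\vartheta_J}(\hat T_J)]-\omega(\vartheta)\mathcal A_{\hat V}F_{\hat V}(T)\right|\le K\rho. \tag{A.7}$$
If $\vartheta$ is outside the support of $\omega$, then $G_\vartheta$ and all $G_\vartheta^b$ vanish, and Step 1 gives (A.7).

Otherwise $|\vartheta|\le R$. Define the entire functions $\Theta_0(z)=\mathrm E_*[e^{z'U}]$ and $\Theta_l(z)=\mathrm E_*[D_le^{z'U}]$. By Lemma B.2,
$$\mathrm E_*[(T+D)'G_\vartheta(T+U)]=\sum_{l=1}^k\left\{T_l\,[\Theta_0(\partial)G_{\vartheta,l}](T)+[\Theta_l(\partial)G_{\vartheta,l}](T)\right\}.$$
Replace $\Theta_0(z)$ by $e^{z'\Sigma z/2}$ and $\Theta_l(z)$ by $-(\hat Vz)_le^{z'\Sigma z/2}$. By (3.1), (3.2) and Lemma B.2, each term in square brackets changes at $T$ by at most $K\rho/(1+|T|)$. The sum thus changes by at most $K\rho$, whatever the value of $T$.

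Since $e^{\partial'\Sigma\partial/2}G_\vartheta=\omega(\vartheta)F_{\hat V}$, the new sum equals $\omega(\vartheta)\mathcal A_{\hat V}F_{\hat V}(T)$. The same argument with (3.3) gives $|\mathrm E_*[\Delta_b(T+D)'G_\vartheta^b(T+U)]|\le K\rho$. This proves (A.7).

**Step 3: Conclusion.** Choose $\rho_0(\eta)$ small enough for Lemma 3.3 to apply and for the bound in (A.7) to be at most $\eta_0$. The first claim then follows from (2.2). The second follows because
$$\alpha+(1-\eta)\omega(\vartheta)\{H(\mathcal W)-\alpha\}\in[\eta\alpha,\,1-\eta(1-\alpha)]\subset[4\eta_0,\,1-4\eta_0].\qquad\square$$

### A.5 Corollary 3.4

By Assumptions 2(a) and (b), each sufficiently small value $1/j$ is admissible for all large $n$. Hence $\eta_n\to0$. By (c), no outcome is clipped with probability tending to one. We may thus study $T$, $\hat V$ and $\Sigma$ computed from the unclipped data.

We have $\mathrm E[y_i\hat u_i]=\pi_i\operatorname{Var}(u_i)$, so $\mathrm E[\hat V]=V$. Each entry of $\hat V$ is $y'Cy$ with $\|C\|\le Kw^2$, by Step 2 of Section A.3. Independence and bounded fourth moments give
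$$\operatorname{Var}(y'Cy)\le K(\|C\|_F^2+|C\,\mathrm E[y]|^2)\le Knw^4\to0 .$$
So $\hat V-V\to0$ in probability. Moreover, $V$ is bounded, $\Sigma\succeq0$, and $\mathrm E[\operatorname{tr}\Sigma]\le\sum_i|a_i|^2\mathrm E[y_i^2]/\pi_i\le K$. With (d) and $\eta_n\to0$, it follows that $\omega(\vartheta)=1$ with probability tending to one.

On these events, which do not depend on $\beta_0$, Theorem 3.2 gives
$$\sup_{\beta_0}|\phi_\alpha-H(\mathcal W)|\le2\eta_n. \tag{A.8}$$
Point 3 follows, since $P(2\eta_n<\xi<1-2\eta_n)\to1$.

Because $w\to0$, Lyapunov's theorem shows that $V^{-1/2}(T-\mathrm E[T])$ converges in law to $\mathcal N(0,I_k)$. Every subsequence has a further subsequence along which $V^{-1/2}\mathrm E[T]$ either converges or diverges in norm. In the first case, $\mathcal W-T'V^{-1}T\to0$ in probability, and $T'V^{-1}T$ has a noncentral chi-squared limit, which has no atom at $q$. In the second case, both statistics diverge. In both cases $H(\mathcal W)-\phi^*\to0$ in probability. With (A.8), this proves Points 1 and 2. $\square$

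### A.6 Theorem 3.5

For independent outcomes in $\{-1,1\}$ with mean vector $\mu$,
$$\mathrm E[\phi]=\sum_y\phi(y)\prod_i\frac{1+\mu_iy_i}2$$
is a polynomial of degree at most one in each $\mu_i$.

**Point 1.** Let $n=2S$, with units indexed by $(s,\pm)$. Let $X_{s,\pm}=\pm1$, and let the $s$th column of $Z$ be the indicator of pair $s$ plus $n^{-2}X$. Then
$$\mathrm E[y_{s,\pm}]=\gamma_s\pm\tau,\qquad\tau=\beta+n^{-2}\sum_s\gamma_s .$$
The columns of $W$ span the same space as $X$ and the pair indicators, so $\pi_i=1/2-1/n$. The OLS weights for $\beta$ are $\pm n^{-1}-n^{-2}/2$, so $n^{1/2}w\to1$.

Let $\phi_n$ be exact, and write $\Phi(\tau,\gamma)=\mathrm E[\phi_n]-\alpha$. This polynomial has degree at most two in each $\gamma_s$. It vanishes on a relatively open subset of the hyperplane $\tau=n^{-2}\sum_s\gamma_s$. Hence
$$\Phi(\tau,\gamma)=\Big(\tau-n^{-2}\sum_s\gamma_s\Big)\Phi_1(\tau,\gamma),$$
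where the polynomial $\Phi_1$ has degree at most one in each $\gamma_s$. Consequently $\Phi_1(\tau,0)$ is the average of $\Phi_1(\tau,\gamma)$ over $\gamma\in\{-1/2,1/2\}^S$.

Take $\tau=n^{-1/2}$. The linear factor is then $\tau(1+o(1))$ uniformly over these $\gamma$, and $|\Phi|\le1$. So
$$\Phi(\tau,0)=2^{-S}\sum_{\gamma\in\{-1/2,1/2\}^S}\Phi(\tau,\gamma)+o(1). \tag{A.9}$$
In all these cases $\mathrm E[T]\to1$. But $V\to1$ at $\gamma=0$, whereas $V\to3/4$ uniformly over $\gamma\in\{-1/2,1/2\}^S$. The oracle power thus tends to $P(\chi_1^2(1)>q)$ in the first case, and to the strictly larger $P(\chi_1^2(4/3)>q)$ in the second. If $\phi_n$ matched these limits along every sequence of such $\gamma$, it would match them uniformly, contradicting (A.9).

**Point 2.** Let $\Phi(\mu)=\mathrm E[\phi]-\alpha$. Each homogeneous component of $\Phi$ vanishes on the column space of $Z$.

Take a set $\mathcal S$ of $j>n-p$ units. Its complement has at most $p-1$ units, so no row of $Z$ in $\mathcal S$ lies in the span of the rows outside $\mathcal S$. There is therefore a vector $\mu=Z\gamma$ whose support is exactly $\mathcal S$. At this $\mu$, the only nonzero square-free monomial of degree $j$ is $\prod_{i\in\mathcal S}\mu_i$, so its coefficient in $\Phi$ is zero. Thus $\Phi$ has degree at most $n-p$.

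The polynomial $g(x)=\Phi(xA/w)+\alpha-1/2$ is bounded by $1/2$ in absolute value on $[-1,1]$. Bernstein's inequality gives $|g'(x)|\le(n-p)/(2\sqrt{1-x^2})$. Integrating,
$$|\Phi(tA)|\le\tfrac12(n-p)\arcsin(w|t|)\le(n-p)w|t|.\qquad\square$$

## B Technical lemmas

The first lemma is an Efron–Stein inequality for volume sampling. It also follows from the spectral gap bound of Anari, Liu, Oveis Gharan and Vinzant (2019). We give a direct proof, in the exterior algebra formalism of Lyons (2003).

**Lemma B.1.** *For any real function $f$ on subsets of $\{1,\dots,n\}$,*
$$\operatorname{Var}_*f(J)\le\mathrm E_*\sum_{i\in J}\{f(J)-f(J\setminus\{i\})\}^2 .$$

*Proof.* Let $(e_{\mathcal S})$ be the standard orthonormal basis of the exterior algebra of $\mathbb R^n$. Let $\Omega=\sum_J\det(Q_J)e_J$ be the wedge product of the columns of $Q$. Define $\mathcal Fe_{\mathcal S}=f(\mathcal S)e_{\mathcal S}$, and let $\iota_v$ denote contraction with $v\in\mathbb R^n$.

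Complete the columns of $Q$ to an orthonormal basis with $v_1,\dots,v_m$, and expand $\mathcal F\Omega$ in the induced basis of $r$-vectors. The sum $\sum_j|\iota_{v_j}\mathcal F\Omega|^2$ weights each squared coefficient by the number of factors $v_j$ in its basis element. This number is at least one, except for the element $\Omega$. Hence
$$\operatorname{Var}_*f(J)=|\mathcal F\Omega|^2-\langle\mathcal F\Omega,\Omega\rangle^2\le\sum_j|\iota_{v_j}\mathcal F\Omega|^2 .$$

Consider the linear map $\mathcal Lv=(\iota_v\mathcal F-\mathcal F\iota_v)\Omega$. Since $\iota_{v_j}\Omega=0$, the last sum equals $\sum_j|\mathcal Lv_j|^2$. This is at most the squared Hilbert–Schmidt norm of $\mathcal L$, which is
$$\sum_i|\mathcal Le_i|^2=\sum_i\sum_{J\ni i}\det(Q_J)^2\{f(J)-f(J\setminus\{i\})\}^2.\qquad\square$$

For a scalar or vector function $F$ on $\mathbb R^k$, let $[F]=\sup_s(1+|s|)|F(s)|$. For $L\ge1$, let $\mathcal E_L$ be the Banach space of smooth functions with
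$$\|F\|_L=\sup_\nu L^{-|\nu|}[\partial^\nu F]<\infty,$$
where $\nu$ ranges over multi-indices and $|\nu|$ is the order.

**Lemma B.2.** *Let $\Theta(z)=\sum_\nu\theta_\nu z^\nu$ be entire on $\mathbb C^k$ with real coefficients. Then $\Theta(\partial)=\sum_\nu\theta_\nu\partial^\nu$ is a bounded operator on $\mathcal E_L$, with norm at most $2^k\sup\{|\Theta(z)|:\max_l|z_l|\le2L\}$. The map $\Theta\mapsto\Theta(\partial)$ is linear and multiplicative, and $e^{x'\partial}F(s)=F(s+x)$ for $x\in\mathbb R^k$.*

*Proof.* The operator $\partial^\nu$ has norm at most $L^{|\nu|}$. By Cauchy's estimates, $|\theta_\nu|$ is at most $(2L)^{-|\nu|}$ times the supremum. Summing over $\nu$ gives the bound, and absolute convergence gives multiplicativity. The derivatives of $F$ grow at most geometrically, so its Taylor series converges to $F$ everywhere. $\square$

For the last lemma, let $p_k$ be the $\chi_k^2$ density and put
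$$b(t)=\frac1{2tp_k(t)}\int_0^t\{\alpha-H(x)\}p_k(x)\,dx,\qquad F_v^0(s)=v^{-1}s\;b(s'v^{-1}s).$$
Fix a real Schwartz function $\kappa$ on $\mathbb R^k$, with integral one, whose Fourier transform $\hat\kappa$ is supported in $[-1/2,1/2]^k$. Let $\kappa_L(s)=L^k\kappa(Ls)$.

**Lemma B.3.** *There is $L\ge1$, depending only on $(k,\alpha,\eta)$, such that $F_v=\kappa_L*F_v^0$ satisfies (2.2). Moreover, $(v,\sigma)\mapsto G_{(v,\sigma)}$ is a compactly supported $C^2$ map into $\mathcal E_L$.*

*Proof.* Since $(2tp_k)'=(k-t)p_k$, we have $(t-k)b-2tb'=H-\alpha$. With $t=s'v^{-1}s$, this gives
$$\mathcal A_vF_v^0(s)=tb(t)-kb(t)-2tb'(t)=H(t)-\alpha .$$

A change of variables gives
$$b(t)=\frac12\int_0^1\{\alpha-H(tx)\}x^{k/2-1}e^{t(1-x)/2}dx,$$
so $b$ is smooth on $[0,\infty)$. For $t\ge q+\eta$, the identity $\mathrm E[H(\chi^2_k)]=\alpha$ gives
$$b(t)=\frac{1-\alpha}{2t}\int_0^\infty(1+x/t)^{k/2-1}e^{-x/2}dx .$$
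Hence $b^{(j)}(t)=O((1+t)^{-1-j})$ for each $j$. It follows that each partial derivative of $F_v^0(s)$ in $(s,v)$ has finite norm $[\,\cdot\,]$, uniformly over compact sets of positive definite $v$.

By Fourier inversion and the support of $\hat\kappa$,
$$(1+|s|^2)^{k+1}|\partial^\nu\kappa(s)|\le K(1+|\nu|)^{2k+2}2^{-|\nu|}.$$
So $\int(1+|s|)|\partial^\nu\kappa(s)|\,ds$ is bounded uniformly in $\nu$. Using $1+|s|\le(1+|s-x|)(1+|x|)$ and the mean value theorem, we obtain for smooth $g$
$$\|\kappa_L*g\|_L\le K[g],\qquad[\kappa_L*g-g]\le K[\nabla g]/L .$$

Apply the second bound to $g=F_v^0$ and to its first derivatives in $s$. On the support of $\omega$, this gives $\sup_s|\mathcal A_vF_v-\mathcal A_vF_v^0|\le K/L$. So (2.2) holds for $L$ large enough.

The map $v\mapsto F_v^0$ is smooth for the norm $[\,\cdot\,]$. By the first bound, $v\mapsto F_v$ is then smooth into $\mathcal E_L$. Finally, $\partial'\sigma\partial$ is a bounded operator on $\mathcal E_L$ that is linear in $\sigma$, so $e^{-\partial'\sigma\partial/2}$ is smooth in $\sigma$. Multiplying by $\omega$ gives the last claim. $\square$
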